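# An order barrier for discrete adjoints of non-oscillatory schemes for conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discrete adjoints of monotone schemes for conservation laws are uniformly bounded, but these schemes are only first order accurate. We show that limiters cannot remove this restriction. We consider explicit conservative schemes with a Lipschitz flux of arbitrary finite stencil whose small-amplitude limit is non-oscillatory and second order accurate. At linear data, this limit is assumed either to be differentiable or to switch between two formulas as minmod does. For tracking functionals, arbitrarily small source terms then make the discrete adjoint as large as $e^{c/h}$ near smooth solutions. There is also a fixed control with a classical solution for which the discrete gradients diverge faster than any power of $1/h$ on dyadic meshes. The results cover the classical slope limiters and, for small Courant numbers and regularization parameter $o(h^2)$, the fifth order WENO scheme. For the classical limiters other than minmod, mesh-dependent initial controls suffice. Finally, for a range of MUSCL Lax–Friedrichs schemes and long observation times, we prove exponential divergence of the adjoint for the stationary Burgers shock with fixed Riemann data and no source.

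**Keywords:** conservation laws, optimal control, discrete adjoint, slope limiters, WENO schemes, order barrier

## 1. Introduction

We study the gradients obtained by differentiating a discretization of the state equation

$$
y_t+f(y)_x=g\quad\text{on }(0,T)\times\mathbb R,\qquad y(0,\cdot)=u. \tag{1}
$$

Here $f\in C^2(\mathbb R)$, and the controls are the initial data $u$ and the source $g$. The objective is

$$
J=\int_{\mathbb R}\gamma(x)\,\psi(y(T,x),y_d(x))\,dx, \tag{2}
$$

with $\gamma\in C^1_c(\mathbb R)$, $\psi\in C^2(\mathbb R^2)$ and $y_d\in C^1(\mathbb R)$.

Convergence of adjoint schemes has been established for monotone discretizations. Lipschitz end data are treated in Gosse and James (2000) and Hajian, Hintermüller and Ulbrich (2019). For the discontinuous end data produced by shocks, Giles and Ulbrich (2010) increase the numerical viscosity. Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019), which is our starting point, keep the viscosity of order $h$ and correct the end data near the shocks. Their estimates use the nonnegativity of the coefficients of the adjoint scheme. By their Lemma 7, this is equivalent to monotonicity of the state scheme.

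In applications the state is usually computed by a high-resolution scheme. Such a scheme avoids the order barrier of Godunov (1959) by being nonlinear even for linear equations. The natural question is whether its discrete adjoint converges, possibly after a correction of the end data.

The known evidence is mostly experimental. Thuburn and Haine (2001) pointed out that scale-invariant nonlinear advection schemes have discontinuous Jacobians and hence ambiguous sensitivities. Holdaway and Kent (2015) observed spurious growth in linearized limited schemes, and Bodony and Fikl (2022) report that MUSCL and WENO schemes give no meaningful discrete adjoints. Fikl et al. (2022) study limited schemes numerically and note that convergence of their adjoints is unproved. See Schäfer (2026) for a recent account. For a different class of methods, split-form schemes, local linear instabilities were found by Gassner, Svärd and Hindenlang (2022).

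We give a negative answer and show that it does not depend on the design of a particular limiter.

* Under Assumptions 1 and 2 below, a non-oscillatory second order scheme of any stencil width has exponentially large adjoints for suitable, arbitrarily small sources (Theorem 1). Its gradients also diverge for a fixed shock-free control (Theorem 2). Both results need $\psi_{yy}\neq0$ at one point of the observation region.
* For the classical limiters other than minmod, the gradient with respect to $u$ diverges exponentially along a sequence of initial controls that converges in $C^\infty$, with $g=0$ (Theorem 3).
* For the stationary Burgers shock, a range of MUSCL Lax–Friedrichs schemes and an observation window that is small compared with $T$, the adjoint diverges exponentially. No bounded correction of the end data near the shock prevents this (Theorem 4).

The main mechanism is simple. A non-oscillatory scheme must spread a moving step. A differentiable second order scheme does not increase the variance of a small step that lies on a linear ramp. The viscous flux therefore decreases while the slope of the ramp increases, so the linearized scheme has negative viscosity on average. Limiters with a corner at linear data fail for another reason, a parametric resonance between two dispersion coefficients.

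We borrow two general ideas. Passing to the convex hull of a set of matrices does not change the growth rate of their products, as is familiar from the joint spectral radius of Rota and Strang (1960). Exciting a wave by modulating a coefficient at twice its wave number is the classical mechanism of Mathieu's equation.

Section 2 recalls the stability of the continuous problem. Section 3 states and proves the barrier. Section 4 applies it to standard schemes and treats initial controls. Section 5 contains the shock example.

## 2. Continuous problem

**Proposition 1** *Let $y,\tilde y$ be the entropy solutions of (1) for bounded controls $(u,g)$ and $(\tilde u,\tilde g)$. Then*

$$
\|y(T,\cdot)-\tilde y(T,\cdot)\|_1\le\|u-\tilde u\|_1+\|g-\tilde g\|_1 .
$$

**Proof** This is the $L^1$ stability estimate of Kružkov (1970). □

Thus $J$ is Lipschitz continuous in $L^1$ on bounded subsets of $L^\infty$, and its gradient is bounded wherever it exists. For strongly convex $f$, $g=0$, piecewise $C^1$ data and nondegenerate shocks, the gradient is represented by the reversible solution of $p_t+f'(y)p_x=0$. This solution is bounded by its end data; see Theorems 1 and 3 in Schäfer Aguilar et al. (2019). All growth found below is therefore caused by the discretization. Convexity of $f$ is not needed in Sections 3 and 4.

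## 3. Discrete approximation

### 3.1. State scheme, adjoint scheme and assumptions

Fix $\lambda>0$ and $K\in\mathbb N$. Put $\Delta t=\lambda h$, $t_n=n\Delta t$, $x_j=jh$ and $N=\lfloor T/\Delta t\rfloor$. For a sequence $v$ write

$$
\Delta^+v_j=v_{j+1}-v_j,\qquad \Delta^-v_j=v_j-v_{j-1},\qquad v_{[j]}=(v_{j+k})_{k=1-K}^{K}.
$$

We consider the schemes

$$
y^{n+1}=H^h(y^n)+\Delta t\,g^n,\qquad
H^h(v)_j=v_j-\lambda\big(f^h(v_{[j]})-f^h(v_{[j-1]})\big). \tag{3}
$$

Here $y^0_j$ is the average of $u$ over $[x_{j-1/2},x_{j+1/2})$, and $g^n_j$ is the average of $g$ over $[t_n,t_{n+1})\times[x_{j-1/2},x_{j+1/2})$. An explicit Runge–Kutta step for the flux term has this form with a larger $K$.

The discrete objective is $J^h=h\sum_j\gamma(x_j)\psi(y^N_j,y_d(x_j))$. Its adjoint scheme is

$$
p^n=(H^h)'(y^n)^{\top}p^{n+1},\qquad p^N_j=\gamma(x_j)\psi_y(y^N_j,y_d(x_j)). \tag{4}
$$

We call $p_i^n$ *well defined* if $f^h$ is differentiable at every stencil through which $y_i^n$ can influence $J^h$. In that case

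$$
h\,p_i^0=\frac{\partial J^h}{\partial y_i^0},\qquad h\,\Delta t\,p_i^n=\frac{\partial J^h}{\partial g_i^{n-1}}\quad(n\ge1).
$$

We denote by $\|p_h\|_\infty$ the supremum of $|p_i^n|$ over the well-defined values. Our lower bounds thus concern true derivatives and do not depend on any convention for differentiating a limiter at its corners.

We use the vectors $\mathbf 1=(1)_k$, $\ell=(k)_k$ and $q=(k^2)_k$ in $\mathbb R^{2K}$, where $1-K\le k\le K$.

**Assumption 1** *There is an open interval $U$ such that the fluxes $f^h$ are Lipschitz continuous on $U^{2K}$, uniformly in $h$, and $f^h(y\mathbf 1)=f(y)$. The scheme is consistent: with $z_j=z(x_j)$,*

$$
\sup_j\big|h^{-1}\big(f^h(z_{[j]})-f^h(z_{[j-1]})\big)-f(z)_x(x_j)\big|\to0, \tag{5}
$$

*uniformly for $z$ bounded in $C^2(\mathbb R)$ with values in a compact subset of $U$.*

*Moreover, there are a state $\bar u\in U$ and amplitudes $\varepsilon_h$ with $\exp(-h^{-1/2})\le\varepsilon_h=o(h)$ such that*

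$$
\Phi^h(w):=\frac{\lambda}{\varepsilon_h}\big(f^h(\bar u\mathbf 1+\varepsilon_hw)-f(\bar u)\big)\to\Phi(w)\qquad\text{for all }w\in\mathbb R^{2K},
$$

*and, with $\nu=\lambda f'(\bar u)$,*

$$
\Phi(w+c\mathbf 1)=\Phi(w)+\nu c\qquad\text{for all }c\in\mathbb R. \tag{6}
$$

The convergence is automatically locally uniform, and $\Phi$ is Lipschitz continuous. The limit scheme

$$
S(w)_j=w_j-\Phi(w_{[j]})+\Phi(w_{[j-1]})
$$

is the method applied to linear advection with Courant number $\nu$. Property (6) says that the limiter sees only differences.

Let $Z$ be the unit step, with $Z_j=0$ for $j\le0$ and $Z_j=1$ for $j\ge1$. Set

$$
\chi=\frac{\nu(1-\nu)}2,\qquad V(s)=\sum_j(j-\nu)^2\,\Delta^+S(sZ)_j .
$$

**Assumption 2** *The limit scheme has the following two properties.*

* **(N)** *There is $\vartheta>0$ such that $V(s)\ge\vartheta s$ for all small $s>0$.*
* **(O)** *$\Phi(c\ell)=c\chi$ for all $c>0$.*

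*In addition, it has one of the following two properties.*

* **(D)** *$\Phi$ is differentiable at $\ell$.*
* **(K)** *$\Phi$ is positively homogeneous, and the one-sided limits $\Psi_\pm=\lim_{s\to0\pm}(\Phi(\ell+sq)-\Phi(\ell))/s$ exist and are different.*

Since $\chi=\int_{1/2-\nu}^{1/2}x\,dx$, condition (O) says that the flux is exact on increasing linear data. This is the usual second order condition: the viscosity of order $h$ vanishes. Condition (K) describes a scheme that uses different formulas on convex and on concave data. Condition (N) is a weak form of the absence of oscillations, as the next lemma shows.

**Lemma 1** *Let Assumption 1 hold and put $G_j=\Phi(sZ_{[j]})-s\nu Z_j$. Then $G_j=0$ for $|j|\ge K$, and*

$$
V(s)=2s\chi-2\sum_jG_j. \tag{7}
$$

*If $\nu\notin\mathbb Z$ and $S(sZ)$ is nondecreasing for small $s>0$, then (N) holds. In particular, (N) holds for every monotonicity preserving or TVD scheme with $\nu\notin\mathbb Z$.*

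**Proof** The first claim follows from (6). We have

$$
\Delta^+S(sZ)_j=s(1-\nu)\delta_{j0}+s\nu\,\delta_{j1}-\Delta^+\Delta^-G_j .
$$

Summation by parts gives (7). It also shows that this sequence has sum $s$ and first moment $s\nu$. If the sequence is nonnegative, then $V(s)\ge s\operatorname{dist}(\nu,\mathbb Z)^2$. Finally, preservation of monotone steps passes from (3) to the limit scheme. □

### 3.2. The order barrier

We fix a point $\bar x$ with

$$
\gamma(\bar x)\,\psi_{yy}(\bar u,y_d(\bar x))\neq0. \tag{8}
$$

For the tracking functional $\psi=(y-y_d)^2/2$, this only requires $\gamma(\bar x)\ne0$.

**Theorem 1** *Let Assumptions 1 and 2 and (8) hold. Let $y$ be a $C^2$ solution of (1) with $g=0$, with bounded derivatives up to order two, with values in a compact subset of $U$, and with $y(T,\bar x)=\bar u$.*

*For every $\delta>0$ there are $c,h_0>0$ with the following property. For each $h\le h_0$ there is a source $g$ with $\|g\|_\infty\le\delta$ such that the solution of (3), with unchanged initial data, satisfies*

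$$
|y^n_j-y(t_n,x_j)|\le\delta,\qquad|\Delta^+y^n_j|\le Ch,\qquad\|p_h\|_\infty\ge e^{c/h}.
$$

*The constant $C$ is independent of $\delta$ and $h$.*

**Theorem 2** *Let Assumptions 1 and 2 and (8) hold, and let $f'(\bar u)\ne0$. There is a function $y\in C^1([0,T]\times\mathbb R)$, arbitrarily close to $\bar u$ in $C^1$, such that the fixed controls $u=y(0,\cdot)=\bar u$ and $g=y_t+f(y)_x$ give*

$$
\|p_h\|_\infty\ge\exp\Big(\frac{c}{h\,|\log h|^2}\Big)
$$

*with some $c>0$, for $h=2^{-k}$ and all large $k$. If $\varepsilon_h=o(h^r)$ for every $r$, then $y$ can be chosen in $C^\infty$.*

The proofs rest on three lemmas. We first introduce the linear schemes that they concern.

A $P$-periodic array of vectors $a_j\in\mathbb R^{2K}$ defines a banded matrix $A$ by

$$
(Av)_j=v_j-a_j\cdot v_{[j]}+a_{j-1}\cdot v_{[j-1]}.
$$

For any $P$-periodic banded matrix $M$, define the *mean symbol*

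$$
\widehat M(\xi)=\frac1P\sum_{j=0}^{P-1}\sum_{j'}M_{jj'}\,e^{i(j'-j)\xi}.
$$

It is the amplification factor of the average of all translates of $M$.

Let $\bar a$ be the mean of the $a_j$, with components $\bar a_k$. Then $\widehat A(\xi)=1-(1-e^{-i\xi})\sum_k\bar a_ke^{ik\xi}$. If $\bar a\cdot\mathbf 1=\nu$, Taylor expansion gives

$$
|\widehat A(\xi)|^2=1+2(\bar a\cdot\ell-\chi)\,\xi^2+O(\xi^3). \tag{9}
$$

If also $\bar a\cdot\ell=\chi$, it gives

$$
\widehat A(\xi)=e^{-i\nu\xi}(1+i\kappa\xi^3)+O(\xi^4),\qquad
\kappa=\frac{\bar a\cdot q-\chi}{2}+\frac{\nu-\nu^3}{6}. \tag{10}
$$

For $0<\sigma\le1$ let $\Phi_\sigma(w)=\mathbb E\,\Phi(w+\sigma\zeta)$. The components of $\zeta$ are independent and have a fixed smooth density supported in $[-1,1]$. The function $\Phi_\sigma$ is smooth, satisfies (6), and differs from $\Phi$ by $O(\sigma)$.

Let $\mathcal A_P$ be the closed convex hull of all arrays $a_j=\nabla\Phi_\sigma(w_{[j]})$, where $0<\sigma\le1$ and $\Delta^+w$ is $P$-periodic. We identify these arrays with their matrices. The set $\mathcal A_P$ is invariant under translations. Its coefficients are bounded independently of $P$ and satisfy $a_j\cdot\mathbf 1=\nu$.

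**Definition 1** *The flux $\Phi$ is called amplifying if $|\widehat M(\xi)|>1$ for some $P$, some finite product $M$ of elements of $\mathcal A_P$, and some $\xi\in\mathbb R$.*

**Lemma 2** *Under Assumption 1, conditions (N), (O) and (D) imply that $\Phi$ is amplifying.*

**Proof** Let $P=2K$ and consider the staircase $b_j=s\lfloor j/P\rfloor$. We average the Jacobians at the sequences $(b_j+tj)_j$ over $0\le t\le1$. By (6), this gives the following element of $\mathcal A_P$:

$$
a_j=\int_0^1\nabla\Phi_\sigma(b_{[j]}+t\ell)\,dt,\qquad
a_j\cdot\ell=\Phi_\sigma(b_{[j]}+\ell)-\Phi_\sigma(b_{[j]}).
$$

If $b_{[j]}$ is constant, the last expression tends to $\chi$ as $\sigma\to0$. Up to constants, the other stencils in a period are $sZ_{[j]}$ with $|j|<K$. Hence

$$
\lim_{\sigma\to0}P(\bar a\cdot\ell-\chi)
=\sum_{|j|<K}\big(\Phi(\ell+sZ_{[j]})-\Phi(\ell)-s\nu Z_j\big)-\sum_jG_j .
$$

Let $d=\nabla\Phi(\ell)$. By (6) and (O), $d\cdot\mathbf 1=\nu$ and $d\cdot\ell=\chi$. The first sum is therefore

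$$
s\sum_j\sum_kd_k(Z_{j+k}-Z_j)+o(s)=s\sum_kk\,d_k+o(s)=s\chi+o(s).
$$

By (7), the limit equals $V(s)/2+o(s)$. This is positive for small $s$ by (N). Fix such an $s$, and then a small $\sigma$. Now (9) gives $|\widehat A(\xi)|>1$ for small $\xi\neq0$. □

**Lemma 3** *Under Assumption 1, conditions (O) and (K) imply that $\Phi$ is amplifying.*

**Proof** Suppose that $\Phi$ is not amplifying. Let $P$ be large and even, and put $\theta=2\pi/P$ and $e_l=(e^{il\theta j})_j$. For a $P$-periodic banded matrix write $Me_l=\sum_{k\bmod P}M[k,l]\,e_k$.

*Step 1: an a priori bound.* Let $M$ be a product of elements of $\mathcal A_P$. We claim that

$$
|M[k,k]|\le1,\qquad|M[k,-k]|\le1. \tag{11}
$$

The first bound holds because $M[k,k]=\widehat M(k\theta)$. Apply it to the product of $M$ with its translate by $s$ cells. This gives

$$
\Big|\sum_{l\bmod P}M[k,l]\,M[l,k]\,e^{i(l-k)\theta s}\Big|\le1\qquad\text{for all }s\in\mathbb Z.
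$$

Each Fourier coefficient of this function of $s$ has modulus at most one. Since $M$ is real, $M[-k,k]=\overline{M[k,-k]}$, and the second bound follows.

*Step 2: a Jacobian with two dispersion coefficients.* Let $\alpha\in\{1/2,1/3\}$. Let $b$ have period $P/2$, with $b_j=j^2$ for $0\le j<\alpha P/2$ and $b_j=-j^2$ for $\alpha P/2\le j<P/2$. Let $(a_j)\in\mathcal A_P$ be a limit point, as $s\downarrow0$, of the arrays

$$
\int_0^1\nabla\Phi_{s^2}(\ell+ts\,b_{[j]})\,dt .
$$

Homogeneity gives $\nabla\Phi(w)\cdot w=\Phi(w)$ almost everywhere. Thus $\nabla\Phi(w)\cdot\ell=\chi+O(|w-\ell|)$, and so $a_j\cdot\ell=\chi$ for every $j$.

For all but $O(K)$ indices in $[0,P/2)$ we have $b_{[j]}=\pm(j^2\mathbf 1+2j\ell+q)$. For these indices, (6) and (K) give

$$
a_j\cdot b_{[j]}=\lim_{s\downarrow0}\frac{\Phi(\ell+sb_{[j]})-\Phi(\ell)}s=\pm(\nu j^2+2j\chi+\Psi_\pm).
$$

Hence $a_j\cdot q=\Psi_\pm$.

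As $P\to\infty$, the number $\bar a\cdot q$ tends to $\alpha\Psi_++(1-\alpha)\Psi_-$. Since $\Psi_+\ne\Psi_-$, we can choose $\alpha$ so that the coefficient in (10) has a nonzero limit, which we again call $\kappa$.

The vector $\tilde a=P^{-1}\sum_{j=0}^{P-1}a_je^{-2i\theta j}$ satisfies $\tilde a\cdot\mathbf 1=\tilde a\cdot\ell=0$ and

$$
\tfrac12\,\tilde a\cdot q\;\to\;\eta:=\tfrac12(\Psi_+-\Psi_-)\int_0^\alpha e^{-2\pi ix}\,dx\neq0 .
$$

*Step 3: a travelling modulation.* Let $0<\rho\le1/2$ and $\varphi\in\mathbb R$. Average the translates $(a_{j-s})_j$ with the probability weights $P^{-1}(1+2\rho\cos(2\theta s+\varphi))$. The result $A_\varphi\in\mathcal A_P$ has coefficients $\bar a+2\rho\operatorname{Re}(e^{i(2\theta j+\varphi)}\tilde a)$.

The matrix $A_\varphi$ maps $e_l$ into the span of $e_{l-2},e_l,e_{l+2}$. For bounded $l$,

$$
A_\varphi[l,l]=\widehat A(l\theta),\qquad
A_\varphi[l\pm2,l]=\rho\,e^{\pm i\varphi}\theta^3\big(B_{l\pm2,l}+o(1)\big)
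$$

as $P\to\infty$, where

$$
B_{l+2,l}=i\eta\,(l+2)l^2,\qquad B_{l-2,l}=i\bar\eta\,(l-2)l^2 .
$$

The terms $o(1)$ do not depend on $\rho$ or $\varphi$. All other entries of $B$ are set to zero.

Put $c_\theta=\nu-\kappa\theta^2$, $\varphi_r=-2\theta c_\theta r$, $t=2\pi/(24|\kappa|)$ and $n=\lfloor t/\theta^3\rfloor$. Consider

$$
M=A_{\varphi_{n-1}}\cdots A_{\varphi_0}.
$$

The entry $M[1,1]$ is a sum over paths of modes from $1$ to $1$. We split it according to whether the path stays in $I=\{-3,-1,1,3\}$.

Use the basis $e^{-il\theta c_\theta r}e_l$, $l\in I$, at step $r$. In these bases, the compressions of all factors to $I$ are the same $4\times4$ matrix. By (10) it is

$$
D=\mathrm{Id}+\theta^3(i\Omega+\rho B)+o(\theta^3),\qquad\Omega=\kappa\operatorname{diag}(l^3-l)_{l\in I},
$$

with $B$ restricted to $I$. The paths that stay in $I$ contribute $e^{-i\theta c_\theta n}(D^n)_{11}$.

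Every other path has a first and a last visit to $\{-5,5\}$. For $r\le n$, the off-diagonal entries of $D^r$ are $O(\rho)$. For given times and modes of the two visits, the initial parts of the paths therefore sum to $O(\rho^2\theta^3)$, and so do the final parts. The middle parts sum to an entry $[\pm5,\pm5]$ of a product from $\mathcal A_P$ or of the identity. By (11), this entry has modulus at most one.

There are $O(n^2)$ choices of times and modes. These paths thus contribute $O(n^2\rho^4\theta^6)=O(\rho^4)$, uniformly for large $P$. Using $|M[1,1]|\le1$ and letting $P\to\infty$, we obtain

$$
\big|\big(e^{t(i\Omega+\rho B)}\big)_{11}\big|\le1+C\rho^4. \tag{12}
$$

*Step 4: resonance.* The modes $\pm1$ have frequency zero in $\Omega$, and the mode $3$ has frequency $24\kappa$. Also $B_{1,-1}B_{-1,1}=|\eta|^2$ and $B_{1,3}B_{3,1}=-27|\eta|^2$. Duhamel's formula gives

$$
\big(e^{t(i\Omega+\rho B)}\big)_{11}
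=1+\rho^2|\eta|^2\Big(\frac{t^2}2-27\int_0^t\!\!\int_0^se^{24i\kappa(s-s')}\,ds'\,ds\Big)+O(\rho^3).
$$

By the choice of $t$, the double integral is the imaginary number $it/(24\kappa)$. The real part of the entry is thus $1+\rho^2|\eta|^2t^2/2+O(\rho^3)$. This contradicts (12) for small $\rho$. □

We now return from averages of limit Jacobians to the scheme (3) itself.

**Lemma 4** *Let Assumption 1 and (8) hold, and let $\Phi$ be amplifying. Then there are $n_0\in\mathbb N$, constants $R,c>0$ and a neighbourhood $X$ of $\bar x$ with the following property.*

*Let $h$ be small, let $m<N$ be a large multiple of $n_0$, and let $[x_i-2Kmh,\,x_i+2Kmh]\subset X$. Then there is an array $W$ with $|W_j^n|\le R$ on the window*

$$
N-m\le n\le N,\qquad|j-i|\le2Km,
$$

*such that, for every discrete state equal to $\bar u+\varepsilon_hW$ on this window, $p_i^{N-m}$ is well defined and*

$$
|p_i^{N-m}|\ge\varepsilon_he^{cm}.
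$$

**Proof** The mean symbol of a product is continuous and affine in each factor. In Definition 1 we may therefore take the factors to be generators of $\mathcal A_P$. Let them be given by $(\sigma_r,w^r)$ for $0\le r<n_0$.

Let $P'$ be a multiple of $P$. Replace each $w^r$ by the $P'$-periodic extension of its restriction to $[0,P')$. This changes only $O(Kn_0)$ rows of the product per period, so the mean symbol changes by $O(1/P')$. Fix $P'$ so large that its modulus at $\xi$ still exceeds one. The sequences $w^r$ are now bounded.

Since $\Phi^h\to\Phi$ locally uniformly, the gradients of the mollified fluxes converge locally uniformly. Hence, for small $h$, the product $M^h$ formed with $\Phi^h_{\sigma_r}$ in place of $\Phi_{\sigma_r}$ satisfies $|\widehat{M^h}(\xi)|\ge e^{c_1}$ with a fixed $c_1>0$.

Divide the last $m$ time steps into blocks of length $n_0$. For block $b$ and $0\le r<n_0$, set

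$$
W_j^{N-m+bn_0+r}=w^r_{j+s_b}+\sigma_r\zeta_j^{b,r},\qquad j\in\mathbb Z.
$$

Here the $s_b$ are uniformly distributed modulo $P'$, the $\zeta_j^{b,r}$ have the density used for mollification, and all these variables are independent. By Rademacher's theorem, $f^h$ is almost surely differentiable at all stencils of $\bar u+\varepsilon_hW$. Put

$$
\mathcal M=(H^h)'(\bar u+\varepsilon_hW^{N-1})\cdots(H^h)'(\bar u+\varepsilon_hW^{N-m}).
$$

Averaging over $\zeta$ mollifies each factor. Averaging over $s_b$ then makes each block translation invariant. By independence, $\mathbb E\mathcal M$ is a convolution operator with symbol $(\widehat{M^h})^{m/n_0}$. Consequently,

$$
\mathbb E\sum_j|\mathcal M_{ji}|\ge\sum_j|\mathbb E\mathcal M_{ji}|\ge e^{c_1m/n_0}.
$$

The column has at most $2Km+1$ nonzero entries. So there are a realization with differentiable stencils and an index $j_*$ with $|j_*-i|\le Km$ such that $|\mathcal M_{j_*i}|\ge e^{c_1m/n_0}/(2Km+1)$. Only values in the window enter column $i$.

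It remains to choose $W^N$. By (4),

$$
p_i^{N-m}=\sum_j\mathcal M_{ji}\,\gamma(x_j)\,\psi_y(\bar u+\varepsilon_hW^N_j,y_d(x_j)),
$$

and $\mathcal M$ does not depend on $W^N$. Compare the choices $W^N=0$ and $W^N_j=\delta_{jj_*}$. If $X$ is small, (8) shows that the two resulting values differ by at least $c_2\varepsilon_h|\mathcal M_{j_*i}|$ with a fixed $c_2>0$. For large $m$, one of the two choices gives the claim with $c=c_1/(2n_0)$. □

### 3.3. Construction of the controls

By Lemmas 2 and 3, Assumption 2 implies that $\Phi$ is amplifying, so Lemma 4 applies. We extend the array $W$ by zero outside its window.

**Proof** (of Theorem 1) We first flatten $y$ near $(T,\bar x)$. Let $\omega$ be smooth with $0\le\omega\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\beta$ be smooth with $0\le\beta\le1$, $\beta(0)=0$ and $\beta=1$ on $[T/2,T]$. For $\eta>0$ put

$$
\tilde y=y-\beta(t)\,\Theta(y),\qquad\Theta(s)=(s-\bar u)\,\omega\big((s-\bar u)/\eta\big).
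$$

The value $\tilde y$ lies between $y$ and $\bar u$, and $|\tilde y-y|\le2\eta$. The derivative $\tilde y_x$ is bounded independently of $\eta$. Moreover $\tilde y=\bar u$ near $(T,\bar x)$, and

$$
\tilde y_t+f(\tilde y)_x=-\beta'\,\Theta(y)+\big(f'(\tilde y)-f'(y)\big)\tilde y_x=O(\eta).
$$

Fix $\eta$ so small that this residual and $|\tilde y-y|$ are at most $\delta/2$.

For small $h$, the region where $\tilde y=\bar u$ contains a window as in Lemma 4, together with its cells, with $m\ge c'/h$. Let $y^n_j$ be the cell average of $\tilde y(t_n,\cdot)$ plus $\varepsilon_hW^n_j$. Define a piecewise constant source by

$$
g^n=\big(y^{n+1}-H^h(y^n)\big)/\Delta t .
$$

Then $(y^n)$ solves (3) with the original initial data. By (5) and the Lipschitz bound on $f^h$,

$$
\|g\|_\infty\le\delta/2+o(1)+O(\varepsilon_h/h)\le\delta
$$

for small $h$. The bounds on the state follow from $\varepsilon_h=o(h)$. The bound on the adjoint follows from Lemma 4 and $\varepsilon_h\ge\exp(-h^{-1/2})$. □

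**Proof** (of Theorem 2) Let $a>0$ be small. On the mesh $h=h_k=2^{-k}$, apply Lemma 4 at the node nearest to $\bar x+1/k$. Take for $m$ the largest multiple of $n_0$ below $a/(k^2h_k)$, and put $Y=\bar u+\varepsilon_hW$.

We realize $Y$ by a smooth function. Choose $\omega\in C_c^\infty(-1/4,1/4)$ with $\omega\ge0$ and $\omega(0)=1$, and set

$$
z_k=\sum_{n,j}\alpha_j^n\,\omega\Big(\frac{t-t_n}{\Delta t}\Big)\omega\Big(\frac{x-x_j}h\Big)
+\sum_{n,j}\beta_j^n\,\omega\Big(\frac{t-t_{n+1/2}}{\Delta t}\Big)\omega\Big(\frac{x-x_{j+1/2}}h\Big).
$$

The first sum runs over $n\le N$ and the second over $n<N$. The bumps have disjoint supports, and each meets exactly one edge of the space-time mesh.

Choose $\alpha_j^n$ so that $\bar u+z_k(t_n,\cdot)$ has cell averages $Y^n_j$. Choose $\beta_j^n$ so that $f(\bar u+z_k(\cdot,x_{j+1/2}))$ has mean $f^h(Y^n_{[j]})$ over $[t_n,t_{n+1}]$. This is possible by the inverse function theorem, because $f'(\bar u)\ne0$ and $f^h(Y^n_{[j]})=f(\bar u)+O(\varepsilon_h)$. All coefficients are $O(\varepsilon_h)$, and they vanish beyond $O(K)$ cells from the window. Thus

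$$
\|z_k\|_{C^r}\le C_r\,\varepsilon_{h_k}h_k^{-r}. \tag{13}
$$

Let $g_k=(z_k)_t+f(\bar u+z_k)_x$. By the divergence theorem on each cell, the scheme on the mesh $h_k$ with controls $(\bar u,g_k)$ has exactly the solution $Y$.

Now put $y=\bar u+\sum_{k\ge k_0}z_k$. The support of $z_l$ lies within distance $Ca/l^2$ of $(T,\bar x+1/l)$. On the mesh $h_k$, the source $g_l$ affects only nodes within distance $C(a/l^2+h_k)$ of $\bar x+1/l$. On the other hand,

$$
|1/k-1/l|\ge\tfrac12\min(k,l)^{-2}\qquad\text{for }k\ne l.
$$

Choose $a$ small and then $k_0$ large. The supports are then disjoint, so $g=\sum_kg_k$. On the mesh $h_k$, the region affected by $g_k$ is more than $2K$ cells away from the regions affected by the other sources. The discrete state for $g$ therefore equals $Y$ on the $k$-th window, and Lemma 4 gives the lower bound.

The claims on the regularity and the size of $y-\bar u$ follow from (13) and the disjointness of the supports, after increasing $k_0$. □

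**Remark 1** Neither (N) nor (O) can be dropped from Theorem 1.

A monotone scheme with a fixed $C^1$ flux and $\nu\notin\mathbb Z$ satisfies (N) and (D). Its adjoint obeys the maximum principle, by Lemmas 1 and 7 in Schäfer Aguilar et al. (2019).

The two-step Lax–Wendroff scheme satisfies (O) and (D). Consider a state with $|\Delta^+y_j^n|\le Ch$ whose Courant numbers $\nu_j=\lambda f'(y_j^n)$ stay in a compact subset of $(-1,1)$. Its Jacobian $A$ satisfies

$$
A^\top A+B^\top B=\mathrm{Id}+O(h),\qquad B=\tfrac12\nu_j(1-\nu_j^2)^{1/2}\Delta^+\Delta^-,
$$

since this identity is exact for frozen coefficients. Its adjoint is therefore bounded in $L^2$ along such states.

### 3.4. Systems

**Proposition 2** *Let $f:\mathbb R^d\to\mathbb R^d$. Let Assumption 1 hold with $U\subset\mathbb R^d$ open, and with the matrix $\lambda f'(\bar u)$ and vectors $c\in\mathbb R^d$ in (6). Let $\nu$ be a simple real eigenvalue of this matrix, with left and right eigenvectors $l,r$ such that $lr=1$.*

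*Suppose that the scalar flux $w\mapsto l\,\Phi((w_kr)_k)$ satisfies (N), (O) and (D), and that the matrix in (8) is invertible. Then the conclusion of Theorem 1 holds for $y\equiv\bar u$.*

**Proof** Repeat the proof of Lemma 2 with the sequences $(b_j+tj)r$. The mean coefficients are now matrices, with $\sum_k\bar a_k=\lambda f'(\bar u)$ and $m_1:=l\big(\sum_kk\bar a_k\big)r>\chi$.

Since $\nu$ is simple, $\sum_k\bar a_ke^{ik\xi}$ has an eigenvalue $\nu+i\xi m_1+O(\xi^2)$. The computation leading to (9) shows that $\widehat A(\xi)$ has spectral radius greater than one for small $\xi\ne0$.

The proof of Lemma 4 applies with the spectral radius in place of the modulus. It gives an exponentially large block $\mathcal M_{j_*i}$. In its last step, take for $W^N_{j_*}$ a unit vector at which $\mathcal M_{j_*i}^\top\psi_{yy}$ attains its norm. The source is then defined as in the proof of Theorem 1. □

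## 4. Application to standard high-resolution schemes

In this section $U$ is bounded and $f'>0$ on $U$. The consistency condition (5) is standard for the schemes considered.

### 4.1. Slope limiter schemes

By a *limiter* we mean a Lipschitz continuous, positively homogeneous function $\Lambda$ on $\mathbb R^2$ such that

$$
\Lambda(1,1)=1,\qquad0\le\Lambda(a,b)\le2\min(a,b)\quad\text{for }a,b\ge0,
$$

and such that $\phi(r)=\Lambda(1,r)$ is piecewise $C^1$ for $r>0$. This includes the minmod, superbee, MC, van Leer, van Albada and Koren limiters; see Sweby (1984) for the general framework.

We consider two MUSCL schemes (van Leer, 1979).

* **(A)** The one-step scheme with flux $f\big(y_0+\tfrac12(1-\lambda f'(y_0))\Lambda(\Delta^-y_0,\Delta^+y_0)\big)$, for $0<\nu<1$.
* **(B)** The flux $f\big(y_0+\tfrac12\Lambda(\Delta^-y_0,\Delta^+y_0)\big)$ with the second or third order TVD Runge–Kutta method of Shu and Osher (1988), for $0<\nu\le1/2$.

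**Corollary 1** *For every limiter, the schemes (A) and (B) satisfy Assumptions 1 and 2 with any admissible $\varepsilon_h$. Hence Theorems 1 and 2 apply, the latter with $y\in C^\infty$.*

**Proof** By homogeneity, $\Phi$ exists and is the flux of the same scheme for linear advection. For (A) it is $\nu w_0+\chi\Lambda(\Delta^-w_0,\Delta^+w_0)$.

In the limit, a step of (A) and an Euler stage of (B) have the form

$$
w_j\mapsto w_j-C_j\Delta^-w_j,\qquad0\le C_j\le1, \tag{14}
$$

on nondecreasing data. They therefore preserve monotonicity, and Lemma 1 gives (N).

Condition (O) is immediate for (A). For (B), let $b_i,c_i$ be the Runge–Kutta weights and nodes. The stages for the data $w_j=j$ are $j-c_i\nu$, so $\Phi(\ell)=\nu\sum_ib_i(\tfrac12-c_i\nu)=\chi$.

If $\phi'(1+)=\phi'(1-)$, then (D) holds by the chain rule. Otherwise consider $w_j=j+sj^2$ as $s\to0\pm$. The limited slope equals the central slope plus $(2\phi'(1\pm)-1)s+o(s)$. The additional term is independent of $j$ to first order, so it cancels in flux differences. Thus, up to $o(s)$, every stage is a quadratic polynomial with leading coefficient $s$ that does not involve $\phi'(1\pm)$. It follows that $\Psi_+-\Psi_-$ equals $\phi'(1+)-\phi'(1-)$ multiplied by $2\chi$ for (A) and by $\nu$ for (B). This is (K). □

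**Remark 2** The limit $\Phi$ is unchanged if a viscosity of order $o(h)$ is added. It is also unchanged if $\Lambda$ is replaced by uniformly Lipschitz smooth functions $\Lambda^h$ with $\|\Lambda^h-\Lambda\|_\infty=o(h)$, provided that $\varepsilon_h$ is chosen much larger than this error. Theorem 1, and Theorem 2 with $y\in C^1$, therefore persist under these regularizations.

### 4.2. The WENO scheme

Consider the flux $f(y^-_{1/2})$, where $y^-_{1/2}$ is the fifth order reconstruction of Jiang and Shu (1996). It is a convex combination of three quadratic reconstructions. Its weights $\omega_k$ are proportional to $d_k(\epsilon+\beta_k)^{-2}$, with constants $d_k>0$ and smoothness indicators $\beta_k$.

**Corollary 2** *Let $0<\epsilon=o(h^2)$, and use an explicit Runge–Kutta method of order at least two. There is $\nu_0>0$ such that Assumptions 1 and 2 hold for $0<\nu<\nu_0$.*

**Proof** Put $s_k=(\epsilon+\beta_k)^{1/2}$ and $s_*=\min_ks_k$. The $k$-th reconstruction differs from $y_0$ by at most $Cs_k$. Also $\omega_k\le C(s_*/s_k)^4$ and $|\nabla\omega_k|\le C\omega_k/s_*$. Hence the flux is Lipschitz continuous uniformly in $\epsilon$.

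Choose an admissible $\varepsilon_h$ with $\sqrt\epsilon=o(\varepsilon_h)$. The limit is the WENO scheme for linear advection with $\epsilon=0$. On nonconstant linear data all $\beta_k$ are positive and all reconstructions are exact. This gives (D), and (O) follows as in Corollary 1.

For the step $sZ$, one of the three substencils is always constant, so the limit reconstruction equals $sZ_j$. The Runge–Kutta stages differ from $sZ$ by $O(\nu s)$. Thus $G_j=O(\nu^2s)$, and (7) gives $V(s)=s(\nu+O(\nu^2))$. This proves (N). □

### 4.3. Control by the initial data

For most limiters the source term is not needed.

**Theorem 3** *Consider (A) or (B) with a limiter such that $\Lambda(a,b)>\min(a,b)$ for some $a,b>0$. Let $g=0$, and suppose that $\gamma\,\psi_y(\bar u,y_d)$ does not vanish identically. Then there are $c>0$ and initial controls $u^h$, with $u^h-\bar u\to0$ in $C_c^\infty(\mathbb R)$, such that for all small $h$ the gradient $p^0$ is well defined and*

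$$
\max_j|p^0_j|\ge e^{c/h}.
$$

The condition on $\Lambda$ holds for every limiter in Sweby's second order region except minmod.

We use the following lemma here and in Section 5. It shows that the edge of the support of the end data excites the unstable frequencies, however smooth the data are. The norm $\|\cdot\|_1$ now denotes the unscaled $\ell^1$ norm.

**Lemma 5** *Let $L$ be a constant coefficient matrix of bandwidth $K$ with $\max|\widehat L|>1$, and let $C_0>0$. Then there is $\tau>0$ with the following property.*

*Let $a<b$, $0<t\le\tau(b-a)$ and $m=\lfloor t/h\rfloor$. Let $A^0,\dots,A^{m-1}$ have bandwidth $K$ and satisfy*

$$
|A^n_{jj'}-L_{jj'}|\le C_0\min\big(1,2^{(x_j-b)/h}\big).
$$

*Let $\pi^h$ be finitely supported sequences that vanish for $x_j<a$ and satisfy $\|\pi^h\|_1=O(1/h)$. Suppose that they converge uniformly on $[a,b]$ to a continuous function $\pi$ that does not vanish identically on any interval $[a,a+\eta]$. Then, for some $c>0$ and all small $h$,*

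$$
\|(A^{m-1}\cdots A^0)^\top\pi^h\|_1\ge e^{c/h}.
$$

**Proof** Let $j_0=\lceil a/h\rceil$ and write $\tilde v(z)=\sum_jv_jz^{j-j_0}$. The matrix $L^\top$ multiplies $\tilde v$ by the Laurent polynomial $\Gamma$ defined by $\Gamma(e^{i\xi})=\widehat L(\xi)$. Choose $\varrho\in(1/2,1)$, an arc $I$ of the circle $|z|=\varrho$, and $c_1>0$ such that $\varrho^K|\Gamma|\ge e^{c_1}$ on $I$.

For $|z|=\varrho$, replacing $L^\top v$ by $(A^n)^\top v$ changes the transform by at most $C\varrho^{(b-a)/h}\|v\|_1$. Put $v=(A^{m-1}\cdots A^0)^\top\pi^h$. Summing these errors gives

$$
|\tilde v-\Gamma^m\tilde\pi^h|\le C^m\varrho^{(b-a)/h}\|\pi^h\|_1\le1\qquad\text{on }|z|=\varrho,
$$

provided that $\tau$ and then $h$ are small. Since $v_j=0$ for $j<j_0-Km$, we also have $|\tilde v|\le\varrho^{-Km}\|v\|_1$ there. Consequently,

$$
|\tilde\pi^h|\le e^{-c_1m}(\|v\|_1+1)\qquad\text{on }I.
$$

Suppose that $\|v\|_1\le e^{c_1m/2}$ along a sequence $h\to0$. The polynomial $\tilde\pi^h$ is then exponentially small on $I$, and it is $O(1/h)$ on the disc $|z|\le\varrho$. Since $\log|\tilde\pi^h|$ is subharmonic, the Poisson integral gives $|\tilde\pi^h|\le Ch^{-1}e^{-c_2m}$ on $|z|=1/e$, with $c_2>0$. Cauchy's estimate yields

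$$
|\pi^h_{j_0+k}|\le Ch^{-1}e^{k-c_2m}.
$$

This tends to zero uniformly for $0\le k\le c_2m/2$. Hence $\pi$ vanishes on an interval $[a,a+\eta]$, which is a contradiction. □

**Proof** (of Theorem 3) The limiter vanishes on the boundary of the positive quadrant. Integrate its derivative in the direction $(1,1)$ from this boundary to a point where $\Lambda(a,b)>\min(a,b)$. This segment avoids the diagonal. We obtain a ratio $r>0$, $r\ne1$, such that $\Lambda$ is $C^1$ near $(1,r)$ and

$$
e:=\Lambda_a(1,r)+\Lambda_b(1,r)-1>0 .
$$

Let $w_j=r^j/(r-1)$. Its differences are positive and have constant ratio $r$. For such data, the coefficient $C_j$ in (14) is a constant $C$, and the differences are multiplied by $1-C+C/r>0$. The property is therefore preserved by every stage and every step of $S$.

Hence the Jacobian along the orbit of $w$ is a fixed constant coefficient matrix $L$. Applying its flux to $\ell$ gives $\chi+\chi e$ for (A) and $\chi+\nu e/2$ for (B). By (9), $\max|\widehat L|>1$.

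Fix $h$. Choose $\zeta^h\in C_c^\infty(\mathbb R)$ with cell averages $w_j$ on the numerical domain of dependence of $\operatorname{supp}\gamma$. The supports can be taken in a compact set independent of $h$. For $u=\bar u+\varepsilon\zeta^h$ and $\varepsilon\downarrow0$, the rescaled states $(y^n-\bar u)/\varepsilon$ converge to $S^n(w)$ at the finitely many relevant nodes. For small $\varepsilon$ the relevant Jacobian entries exist, and they converge to those of $L$. Thus

$$
p^0\to(L^\top)^N\pi^h,\qquad\pi^h_j=\gamma(x_j)\psi_y(\bar u,y_d(x_j)).
$$

Apply Lemma 5 with $A^n=L$, $t=T/\lambda$, $a=\min\operatorname{supp}(\gamma\psi_y(\bar u,y_d))$ and $b$ large. The limit has $\ell^1$ norm at least $e^{c/h}$ and only $O(1/h)$ nonzero entries. Choose $\varepsilon=\varepsilon(h)$ so small that $p^0$ retains half of this norm and $\|\varepsilon\zeta^h\|_{C^k}\le h$ for all $k\le1/h$. The claim follows after decreasing $c$. □

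The growth can be fast. For (A) with the MC or superbee limiter, $\nu=1/2$ and $r>3$, one finds $|\widehat L(\xi)|^2=1+\frac14\sin^2\xi$. The most unstable mode then grows by the factor $\sqrt5/2$ in every time step.

## 5. Example: a stationary shock

Let $f(y)=y^2/2$, $g=0$ and $u(x)=-\operatorname{sign}x$. The entropy solution is a stationary shock.

We use the MUSCL scheme with the Lax–Friedrichs flux and the generalized minmod limiter:

$$
F_{j+1/2}=F\big(y_j+\tfrac12\sigma_j,\;y_{j+1}-\tfrac12\sigma_{j+1}\big),\qquad
F(a,b)=\frac{a^2+b^2}4-\frac\alpha2(b-a),
$$

$$
\sigma_j=\Lambda(\Delta^-y_j,\Delta^+y_j),\qquad
\Lambda(a,b)=\operatorname{minmod}\Big(\mu a,\frac{a+b}2,\mu b\Big).
$$

This is the scheme of Kurganov and Tadmor (2000) with a constant speed bound $\alpha$. If $E$ denotes the Euler step, a time step is given by Heun's method $y\mapsto(y+E(E(y)))/2$.

**Theorem 4** *Let $1<\mu<2$, $1<\alpha\le1.02$ and $0<\lambda\le1/4$. Then the discrete state converges to the entropy solution with $L^1$ error $O(h)$. Moreover, there is $c_*>0$ with the following property. Suppose that*

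$$
\operatorname{supp}\gamma\subset[-c_*T,c_*T],\qquad a:=\min\operatorname{supp}\gamma<0,\qquad\psi_y(1,y_d(a))\ne0 .
$$

*Then $\|p_h\|_\infty\ge e^{c/h}$ for some $c>0$ and all small $h$. This remains true if the end data in (4) are replaced on $|x|<|a|/2$ by arbitrary values bounded uniformly in $h$.*

**Proof** The scheme preserves odd symmetry, so $y_0^n=0$. For $i\ge0$ put $w_i=1-y_{-i}$ and $d_i=w_i-w_{i+1}$. Then $w_0=1$, and initially $w_i=0$ for $i\ge1$. Define

$$
s_0=d_0,\qquad s_i=\Lambda(d_i,d_{i-1})\ \ (i\ge1),\qquad A_i=w_i+\tfrac12s_i,\qquad B_i=w_i-\tfrac12s_i .
$$

Let $\beta=(\alpha-1)/2\in(0,0.01]$, and put $F_+(A)=(1+\beta)A-A^2/4$ and $F_-(B)=\beta B+B^2/4$. For $i\ge1$ the Euler step reads

$$
w_i\mapsto w_i-\lambda\big(F_+(A_i)+F_-(B_i)-F_-(B_{i-1})-F_+(A_{i+1})\big). \tag{15}
$$

*Step 1: a steady profile.* We look for a steady state with $s_i=\mu d_i$ for $i\ge1$. Its unknowns are the ratios $\rho_i=w_i/w_{i-1}$. It suffices to solve $F_+(A_i)=F_-(B_{i-1})$, that is,

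$$
\rho_i=\frac{(B_{i-1}/w_{i-1})\,(\beta+B_{i-1}/4)}{(A_i/w_i)\,(1+\beta-A_i/4)},\qquad i\ge1. \tag{16}
$$

Here $B_0=(1+\rho_1)/2$. For $i\ge1$, the quotients $A_i/w_i$ and $B_i/w_i$ equal $1\pm\mu(1-\rho_{i+1})/2$.

Let $\rho_-=(2-\mu)\beta/5$. Consider the set of sequences with $\rho_-\le\rho_1\le0.06$ and $\rho_-\le\rho_i\le0.01$ for $i\ge2$. On this set the denominator in (16) lies in $[1.45,\,2.02]$. The numerator lies in $[0.0625,\,0.076]$ for $i=1$, and in $[(1-\mu/2)\beta,\,0.009]$ for $i\ge2$.

The right-hand side of (16) thus maps the set into itself. It is continuous in the product topology, so the Schauder–Tychonoff theorem gives a fixed point. Call the resulting profile $w^*$. It satisfies

$$
d_i^*\ge0.9\,\rho_-^{\,i},\qquad\frac{d_1^*}{d_0^*}\le0.064,\qquad\frac{d_i^*}{d_{i-1}^*}\le0.011\quad(i\ge2). \tag{17}
$$

The limiter equals $\mu d_i$ whenever $0<d_i<d_{i-1}/3$. Hence $w^*$ is a steady state of (15). Also $0\le A_i^*\le0.12$ and $0\le B_i^*\le0.031$ for $i\ge1$.

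*Step 2: convergence to the profile.* Let $v=w-w^*$, so that $v_0=0$. Put

$$
\|v\|=\sup_{i\ge1}6^{i-1}|v_i|,\qquad e_i=6^{1-i}\|v\|.
$$

Assume that $\|v\|\le0.06$. This holds for the initial data.

The limiter is nondecreasing and $\mu$-Lipschitz in each argument. The function $x\mapsto\Lambda(d_i^*,x)$ vanishes for $x\le0$, is concave for $x\ge0$, and equals $\mu d_i^*$ for $x\ge d_{i-1}^*$. Its secant slopes from $d^*_{i-1}$ therefore lie in $[0,\mu d_i^*/d_{i-1}^*]$. Changing one argument at a time and using (17), we get

$$
\tfrac12(s_i-s_i^*)=a_i(v_i-v_{i+1})+r_i,\qquad0\le a_i\le1,\qquad|r_i|\le0.08\,e_i
$$

for $i\ge1$. The differences $\delta A_i=A_i-A_i^*$ and $\delta B_i=B_i-B_i^*$ thus satisfy

$$
|\delta A_i|\le2.25\,e_i,\qquad|\delta B_i|\le1.08\,e_i\quad(i\ge1),\qquad\delta B_0=v_1/2 .
$$

Let $P_i$ and $Q_i$ be the corresponding secant slopes of $F_+$ and $F_-$. Then $0.9\le P_i\le1.05$ and $|Q_i|\le0.042$ for $i\ge1$, and $|Q_0|\le0.3$. By (15), the new value of $v_i$ is

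$$
\big(1-\lambda P_i(1+a_i)\big)v_i+\lambda\big(P_ia_iv_{i+1}-P_ir_i-Q_i\delta B_i+Q_{i-1}\delta B_{i-1}+P_{i+1}\delta A_{i+1}\big).
$$

The first coefficient is nonnegative. The modulus of this expression is therefore at most

$$
e_i\Big(1-\lambda\big(0.9\cdot0.92-7\cdot0.042\cdot1.08-1.05\cdot2.25/6\big)\Big)\le(1-\lambda/10)\,e_i .
$$

Each Euler step thus reduces $\|v\|$ by the factor $1-\lambda/10$. For the state at time $t_n$ and for its Heun stage, we conclude that

$$
\|v\|\le0.06\,e^{-\lambda n/20}. \tag{18}
$$

In particular $|w_i|\le C6^{-i}$ for all times. This proves the $L^1$ error bound.

*Step 3: the linearization.* Let $\kappa=\lambda/(40\log(1/\rho_-))$. By (17) and (18), we have $d_i^*/2\le d_i\le3d_i^*/2$ for large $n$ and $0\le i\le\kappa n$. Hence $0<d_i<d_{i-1}/3$ for $1\le i\le\kappa n$, in both stages.

The limiter is therefore differentiable for $|j|\le\kappa n$. At $j=0$ it selects the central slope, and for $-\kappa n\le j<0$ it selects $\mu\Delta^-y_j$.

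In the left part of this region, apart from $O(1)$ rows at its ends, the Jacobian differs by $O(6^{-|j|})$ from a constant coefficient matrix $L$. This matrix is Heun's method for the linear flux

$$
\frac{1+\alpha}2\Big(v_0+\frac\mu2\Delta^-v_0\Big)+\frac{1-\alpha}2\Big(v_1-\frac\mu2\Delta^-v_1\Big).
$$

Here $\nu=\lambda$. Applying both stages to $v_j=j$ gives

$$
\bar a\cdot\ell=\chi+\frac{\lambda\alpha(\mu-1)}2>\chi .
$$

By (9), $\max|\widehat L|>1$.

*Step 4: the adjoint.* Put $c_*=\kappa/(8\lambda)$ and $b=a/2$. Let $m=\lfloor t/h\rfloor$, where $t>0$ is so small that $t\le\tau(b-a)$, $\lambda t\le T/4$ and $2Kt\le c_*T$.

During the last $m$ time steps, all rows of the Jacobians that enter (4) lie in the region of Step 3. The adjoint is therefore well defined there. We may replace all other rows by those of $L$ without changing it. The resulting matrices satisfy the hypothesis of Lemma 5.

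The end data vanish for $x_j<a$ and converge uniformly on $[a,b]$ to $\gamma\,\psi_y(1,y_d)$. This is also true after a bounded modification on $|x|<|a|/2$. Lemma 5 gives $\|p^{N-m}\|_1\ge e^{c/h}$. Since $p^{N-m}$ has $O(1/h)$ nonzero entries, the claim follows after decreasing $c$. □

**Remark 3** Theorems 1 and 2 rule out uniform stability and general convergence of the discrete gradient. They do not assert divergence for every control. For the classical limiters they can be applied with amplitudes such as $\varepsilon_h=h/|\log h|$. In contrast, Theorems 3 and 4 use exponentially small variations of the state and are statements about exact arithmetic.

Our results do not cover implicit schemes, discontinuous numerical fluxes, WENO schemes with fixed $\epsilon$, or Lipschitz schemes that satisfy neither (D) nor (K).
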